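# A SHORT PROOF OF EXACT RECOVERY FOR KERNEL-BASED LEARNING OF NONPARAMETRIC DIRECTED ACYCLIC GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A directed acyclic graph (DAG) with nonlinear additive-noise equations can be learned layer by layer with kernel ridge regression, and Deng, He and Lv (2025) showed that this recovers the whole graph with probability tending to one. This paper gives a short proof of their theorem, for the same estimator, assumptions and tuning parameters. The proof compares norms instead of squared norms, so that one triangle inequality controls both the layers and the edges. It needs no empirical operators, no a priori bound on the fitted functions and no conditioning on earlier steps. For a fixed number of nodes, its only probabilistic tools are Chebyshev's inequality and a union bound. With Hoeffding's inequality, the same argument covers a growing number of nodes. It also shows that a weaker signal condition suffices.

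*Key words and phrases:* Additive noise model, exact DAG recovery, kernel ridge regression, RKHS, topological layer.

## 1. Introduction

A directed acyclic graph (DAG) records which variables act directly on which others. To recover it from observational data, one must order the variables and then select the parents of each. When the dependence is nonlinear, both tasks rest on nonparametric regressions whose inputs are themselves chosen from the data.

Three lines of work address these tasks. The first orders the nodes by residual variances, in linear models (Chen, Drton and Wang, 2019) and beyond (Park, 2020). In particular, Gao, Ding and Aragam (2020) recover one layer at a time, which leaves only a few conditioning sets to analyze. The second selects variables through partial derivatives in a reproducing kernel Hilbert space (RKHS), either by penalization (Rosasco et al., 2013) or by thresholding a kernel ridge fit (He, Wang and Lv, 2021). The third bounds the error of kernel ridge regression in the RKHS norm (Smale and Zhou, 2007).

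More recently, Deng, He and Lv (2025), hereafter DHL, combined these ideas and proved exact DAG recovery in their Theorem 5. Theirs is the only earlier proof that we know. It passes through three separate probability bounds: one for the first layer (their Theorem 3), one for later layers (Theorem 4, through Lemma S1) and one for edges (Lemma 1). The last two are conditional on the success of earlier steps and on an event $\mathcal J$ that all fitted functions lie in a fixed ball. The probability of $\mathcal J$ is then obtained from Smale and Zhou (2007). This description follows Section 4 of DHL, as we did not have access to their online supplement.

In this paper, we replace that chain by one event and one inequality. The event says that at most $2p^2$ sample means of fixed functions are close to their expectations, where $p$ is the number of nodes. The inequality is

$$
\big|\,\|\partial_k\widehat f\|_n-\|\partial_k f\|_2\,\big|
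\le \|\partial_k(\widehat f-f)\|_n+\big|\,\|\partial_k f\|_n^2-\|\partial_k f\|_2^2\,\big|^{1/2}. \tag{1.1}
$$

Here $\|\cdot\|_n$ and $\|\cdot\|_2$ are the empirical and population $\mathcal L^2$-norms, $\partial_k$ is a partial derivative, and $\partial_0$ is the identity. It follows from the triangle inequality and $|\sqrt a-\sqrt b|\le |a-b|^{1/2}$. The case $k=0$ identifies the layers, and the other cases identify the edges.

The main contribution is this reduction. Since (1.1) is linear in $\widehat f-f$, the size of $\widehat f$ never enters, and $\mathcal J$ is not needed. Since its last term involves only the true function, derivatives require only scalar sample means. Two ingredients are borrowed, and both are proved here in full. Lemma 1 is the variance decomposition behind Theorem 1 of DHL, and Lemma 2 is the comparison with the population ridge solution due to Smale and Zhou (2007). Running an induction on a single event is also a familiar device; see Shin et al. (2026) for a recent use with Gaussian DAGs.

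Section 2 describes the model, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 discusses them. All proofs are in the Supplementary Material at the end of the paper.

## 2. Nonparametric Directed Acyclic Graph Model

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\ldots,p\}$, and let $\mathrm{pa}_j$ be the set of parents of node $j$. The vector $\mathbf x=(x_1,\ldots,x_p)^T$ has mean zero and compact support, and satisfies

$$
x_j=f_j^*(\mathbf x_{\mathrm{pa}_j})+e_j,\qquad j\in\mathcal V. \tag{2.1}
$$

The functions $f_j^*$ are differentiable. The noise terms $e_j$ are independent and have densities, with mean zero and variances $\sigma_j^2$.

For each nonempty $\mathcal S\subset\mathcal V$, a twice continuously differentiable kernel $K$ in the variables $\mathbf x_{\mathcal S}$ is given. We write $\mathcal H_K$ for its RKHS, suppressing $\mathcal S$, and put $K_{\mathbf z}=K(\mathbf z,\cdot)$. The reproducing property and its version for derivatives (Zhou, 2008) state that

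$$
\partial_k u(\mathbf z)=\langle u,\partial_kK_{\mathbf z}\rangle_K,
\qquad u\in\mathcal H_K,\quad k\in\{0\}\cup\mathcal S. \tag{2.2}
$$

### 2.1. Topological layers

The layer $\mathcal A_t$, $t=0,\ldots,T-1$, consists of the nodes whose longest directed path from a root has $t$ edges. Put $\mathcal S_t=\bigcup_{d<t}\mathcal A_d$, so that $\mathcal S_0=\emptyset$ and $\mathcal S_T=\mathcal V$. A node of $\mathcal A_t$ has all its parents in $\mathcal S_t$ and, if $t\ge1$, at least one in $\mathcal A_{t-1}$. For $j\notin\mathcal S_t$, define

$$
f_{jt}(\mathbf x_{\mathcal S_t})=E(x_j|\mathbf x_{\mathcal S_t}),\qquad
V_{jt}=E\{\mathrm{Var}(x_j|\mathbf x_{\mathcal S_t})\}=Ex_j^2-\|f_{jt}\|_2^2 .
$$

### 2.2. Identification via residual variances

The assumptions are those of DHL, with the same numbering.

**Assumption 1.** *There is a constant $M_{\max}>0$ with the following property. For every $t$, the nodes of $\mathcal A_t$ have a common noise variance $\sigma_{(t)}^2$, and every descendant $k$ of a node of $\mathcal A_t$ satisfies*

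$$
\sigma_k^2+E[\mathrm{Var}\{f_k^*(\mathbf x_{\mathrm{pa}_k})|\mathbf x_{\mathcal S_t}\}]>\sigma_{(t)}^2+M_{\max}.
$$

**Lemma 1.** *Under Assumption 1, $V_{jt}=\sigma_{(t)}^2$ for $j\in\mathcal A_t$, and $V_{jt}>\sigma_{(t)}^2+M_{\max}$ for $j\notin\mathcal S_{t+1}$.*

The next layer is thus the set of remaining nodes with the smallest residual variance, and a gap of $M_{\max}$ separates it from the rest.

## 3. DAG Learning Algorithm

We observe $n\ge2$ independent copies of $\mathbf x$. Write $\widehat E$ for the sample mean, so that $\|u\|_n^2=\widehat Eu^2$. For a nonempty set $\mathcal S$ and $j\notin\mathcal S$, let

$$
\widehat f_{j,\mathcal S}=\underset{u\in\mathcal H_K}{\operatorname{argmin}}\ \widehat E\{x_j-u(\mathbf x_{\mathcal S})\}^2+\lambda\|u\|_K^2,
\qquad
\widehat V_{j,\mathcal S}=\widehat Ex_j^2-\|\widehat f_{j,\mathcal S}\|_n^2. \tag{3.1}
$$

For the empty set, let $\widehat V_{j,\emptyset}=\frac n{n-1}\{\widehat Ex_j^2-(\widehat Ex_j)^2\}$.

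**Algorithm 1** (DHL). Start from $\widehat{\mathcal S}=\emptyset$ and $t=0$, and repeat the following steps until $\widehat{\mathcal S}=\mathcal V$.

1. Set $\widehat{\mathcal A}_t=\{j\notin\widehat{\mathcal S}:\widehat V_{j,\widehat{\mathcal S}}-\min_{l\notin\widehat{\mathcal S}}\widehat V_{l,\widehat{\mathcal S}}<\epsilon_t\}$.
2. For $j\in\widehat{\mathcal A}_t$ and $k\in\widehat{\mathcal S}$, draw $k\to j$ if $\|\partial_k\widehat f_{j,\widehat{\mathcal S}}\|_n^2>v_n^{(t)}$.
3. Add $\widehat{\mathcal A}_t$ to $\widehat{\mathcal S}$, and increase $t$ by one.

The output is denoted by $\widehat{\mathcal G}$. We write $\widehat f_{jt}$ and $\widehat V_{jt}$ for the statistics computed from the true, nonrandom set $\mathcal S=\mathcal S_t$. They are defined whether or not the algorithm visits that set.

## 4. Statistical Guarantees

For $t\ge1$, let $L_tw=E\{w(\mathbf x_{\mathcal S_t})K_{\mathbf x_{\mathcal S_t}}\}$ be the integral operator of the kernel. It maps $\mathcal L^2$ boundedly into $\mathcal H_K$, and $\langle L_tw,u\rangle_K=E(wu)$ by (2.2). As an operator on $\mathcal L^2$, it is compact and nonnegative. Let $\mu_m$ be its positive eigenvalues, with $\mathcal L^2$-orthonormal eigenfunctions $\phi_m=L_t\phi_m/\mu_m$. The preceding identity shows that the functions $\mu_m^{1/2}\phi_m$ are orthonormal in $\mathcal H_K$.

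**Assumption 2.** *There is an $r\in(1/2,1]$ such that, for all $t\ge1$ and $j\notin\mathcal S_t$, we have $f_{jt}=L_t^rh_{jt}$ for some $h_{jt}\in\mathcal L^2$.*

**Assumption 3.** *There are constants with $\|K_{\mathbf z}\|_K\le\kappa_1$ and $\|\partial_kK_{\mathbf z}\|_K\le\kappa_2$ for all $\mathcal S$, $\mathbf z$ and $k\in\mathcal S$.*

Assumption 2 says that $f_{jt}=\sum_m\mu_m^rc_m\phi_m$ with $\sum_mc_m^2\le\|h_{jt}\|_2^2$, and this series converges in $\mathcal H_K$. Any other differentiable version of the conditional mean has the same gradient almost surely. Indeed, $\mathbf x_{\mathcal S_t}$ has a density, and two differentiable functions have equal gradients at almost every point where they agree.

Let $B\ge1$ be a common upper bound for $\kappa_1$, $\kappa_2$ and all $|x_j|$, $\|f_{jt}\|_K$ and $\|h_{jt}\|_2$. By (2.2),

$$
\sup_{\mathbf z}|\partial_ku(\mathbf z)|\le B\|u\|_K,\qquad u\in\mathcal H_K,\quad k\in\{0\}\cup\mathcal S_t. \tag{4.1}
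$$

For $t\ge1$ and $j\notin\mathcal S_t$, define the population ridge solution and its weighted residual by

$$
f_{jt}^\lambda=\sum_m\frac{\mu_m}{\mu_m+\lambda}\,\mu_m^rc_m\phi_m,
\qquad
Z_{jt}=\{x_j-f_{jt}^\lambda(\mathbf x_{\mathcal S_t})\}K_{\mathbf x_{\mathcal S_t}}.
$$

**Lemma 2.** *Under Assumptions 2 and 3, $\|Z_{jt}\|_K\le2B^3$. Moreover, for every sample and every $\lambda>0$,*

$$
\|\widehat f_{jt}-f_{jt}\|_K\le\lambda^{-1}\|\widehat EZ_{jt}-EZ_{jt}\|_K+B\lambda^{r-1/2}.
$$

Lemma 2 is deterministic, and it reduces each regression to one sample mean. From now on we use the tuning of DHL,

$$
\lambda=n^{-1/(2r+1)},\qquad \epsilon_t=M_{\max}/2,
$$

and put

$$
a_n=n^{-(2r-1)/\{2(2r+1)\}}=\lambda^{r-1/2}=\frac1{\lambda\sqrt n}.
$$

**Theorem 1.** *Let Assumptions 1 to 3 hold, and let $\delta\in[a_n,1]$ satisfy $64B^4\delta<M_{\max}$. Suppose that, for all $t\ge1$ and $j\in\mathcal A_t$, we have $v_n^{(t)}\ge64B^4\delta^2$ and*

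$$
\|\partial_kf_{jt}\|_2^2\ge2v_n^{(t)}\ \ \text{for } k\in\mathrm{pa}_j,
\qquad
\|\partial_kf_{jt}\|_2=0\ \ \text{for } k\in\mathcal S_t\setminus\mathrm{pa}_j. \tag{4.2}
$$

*Then*

$$
P(\widehat{\mathcal G}\ne\mathcal G)\le
\min\left\{\frac{8B^8p^2a_n^2}{\delta^2},\ 4p^2\exp\Big(-\frac{\delta^2}{32B^8a_n^2}\Big)\right\}. \tag{4.3}
$$

Theorem 1 is a finite-sample statement that treats all layers and edges at once. Exact recovery follows from it under the signal condition of DHL. Write $\ell_{nt}=\log(4|\mathcal S_t|\max\{n,|\mathcal S_t|\})$.

**Assumption 4.** *There are constants $C_2>0$ and $\beta>1$ such that, for all $t\ge1$ and $j\in\mathcal A_t$, we have $\|\partial_kf_{jt}\|_2^2>C_2a_n\ell_{nt}^\beta$ for $k\in\mathrm{pa}_j$, and $\|\partial_kf_{jt}\|_2=0$ for $k\in\mathcal S_t\setminus\mathrm{pa}_j$.*

**Theorem 2** (Theorem 5 of DHL)**.** *Let Assumptions 1 to 4 hold, and take $v_n^{(t)}=(C_2/2)a_n\ell_{nt}^\beta$. Then*

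$$
P(\widehat{\mathcal G}=\mathcal G)\to1\quad\text{as } n\to\infty.
$$

*The graph and the distribution may depend on $n$, provided that $B,r,M_{\max},C_2,\beta$ stay fixed and $\log p=o(a_n^{-1}\log n)$.*

The threshold is that of Lemma 1 in DHL, namely half the signal level in Assumption 4. Their printed exponent omits the parentheses around $2r-1$.

DHL state no growth condition on $p$. For a graph with at least one edge, however, their error bounds can vanish only if $\log p=O(a_n^{-1})$. Indeed, their Theorem 4 contains a term $4(p-|\mathcal S_1|)\exp(-c/a_n)$, while Assumption 4 and (4.1) force $\log|\mathcal S_1|=O(a_n^{-1/\beta})$. Theorem 2 covers this whole range.

## 5. Discussion

Working with norms also shows that Assumption 4 is stronger than necessary. A general bound on the difference of squared gradient norms, such as Theorem 1 of He, Wang and Lv (2021), has order $a_n$ up to logarithms. For an absent edge, (1.1) shows that the squared norm has the smaller order $a_n^2$. Specifically, suppose that $a_n^2\log(np)\to0$, and take $\delta^2=64B^8a_n^2\log(np)$ and $v_n^{(t)}=64B^4\delta^2$ in Theorem 1. For large $n$, the error probability is at most $4/n^2$ whenever (4.2) holds. The squared signal then need only exceed a constant multiple of $a_n^2\log(np)$.

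The proof does not use the requirement in DHL that all functions in $\mathcal H_K$ have mean zero, and it allows any number of layers. Like the original theorem, it concerns deterministic tuning parameters and does not cover their selection by stability.

## Supplementary Material

We use one standard fact about sample means. Let $W$ take values in a separable Hilbert space, with $\|W\|\le b$. Then, for $\eta>0$,

$$
P(\|\widehat EW-EW\|>\eta)\le\min\left\{\frac{b^2}{n\eta^2},\ 2\exp\Big(-\frac{n\eta^2}{8b^2}\Big)\right\}. \tag{S.1}
$$

The first bound is Chebyshev's inequality, since $E\|\widehat EW-EW\|^2=E\|W-EW\|^2/n\le b^2/n$. It suffices for Theorem 2 when $p$ is fixed. The second is Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5): independent centered vectors with $\|D_i\|\le c$ satisfy $P(\|\sum_{i=1}^nD_i\|\ge s)\le2\exp\{-s^2/(2nc^2)\}$. We apply it with $c=2b$ and $s=n\eta$.

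**Proof of Lemma 1.** Let $j\notin\mathcal S_t$. The set $\mathcal S_t$ contains all ancestors of its members, so $(\mathbf x_{\mathcal S_t},\mathbf x_{\mathrm{pa}_j})$ is a function of noise terms other than $e_j$. Hence

$$
V_{jt}=\sigma_j^2+E[\mathrm{Var}\{f_j^*(\mathbf x_{\mathrm{pa}_j})|\mathbf x_{\mathcal S_t}\}].
$$

If $j\in\mathcal A_t$, the last term vanishes because $\mathrm{pa}_j\subset\mathcal S_t$. Otherwise $j$ descends from a node of $\mathcal A_t$, and Assumption 1 applies. ∎

**Proof of Lemma 2.** We drop the indices $j,t$ and write $\mathbf z=\mathbf x_{\mathcal S_t}$. The series give $\|f^\lambda\|_K\le\|f\|_K\le B$, so $\|Z\|_K\le(B+B^2)B\le2B^3$. Since $\lambda^{3/2-r}\mu^{r-1/2}\le\lambda+\mu$, they also give

$$
\|f^\lambda-f\|_K^2=\sum_m\Big(\frac{\lambda\mu_m^{r-1/2}}{\mu_m+\lambda}\Big)^2c_m^2\le B^2\lambda^{2r-1}.
$$

Conditioning on $\mathbf z$ and comparing coefficients, we get $EZ=L(f-f^\lambda)=\lambda f^\lambda$. The first-order condition for (3.1) is $\widehat E[\{x_j-\widehat f(\mathbf z)\}K_{\mathbf z}]=\lambda\widehat f$. With $u=\widehat f-f^\lambda$, the difference of these two equations is

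$$
\lambda u+\widehat E\{u(\mathbf z)K_{\mathbf z}\}=\widehat EZ-EZ.
$$

Taking the inner product with $u$ gives $\lambda\|u\|_K^2+\|u\|_n^2\le\|\widehat EZ-EZ\|_K\|u\|_K$. Thus $\|u\|_K\le\lambda^{-1}\|\widehat EZ-EZ\|_K$, and the triangle inequality completes the proof. ∎

**Proof of Theorem 1.** *The event.* Consider the following functions $W$ of one observation:

- $x_j$ and $x_j^2$, for $j\in\mathcal V$;
- $Z_{jt}$ and $f_{jt}^2$, for $t\ge1$ and $j\notin\mathcal S_t$;
- $(\partial_kf_{jt})^2$, for $t\ge1$, $j\in\mathcal A_t$ and $k\in\mathcal S_t$.

There are at most $2p+3\binom p2\le2p^2$ of them. Each has norm at most $2B^4$, by Lemma 2 and (4.1). Let $\Omega$ be the event that $\|\widehat EW-EW\|\le\lambda\delta$ for all of them. Since $n(\lambda\delta)^2=\delta^2/a_n^2$, (S.1) and a union bound show that $P(\Omega^c)$ is at most the right side of (4.3). It remains to show that $\widehat{\mathcal G}=\mathcal G$ on $\Omega$.

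*The inequality.* Note that $1/n\le\lambda\le a_n\le\delta\le1$. On $\Omega$, Lemma 2 gives $\|\widehat f_{jt}-f_{jt}\|_K\le\delta+Ba_n\le2B\delta$. By (1.1) and (4.1),

$$
\big|\,\|\partial_k\widehat f_{jt}\|_n-\|\partial_kf_{jt}\|_2\,\big|\le2B^2\delta+\sqrt{\lambda\delta}\le3B^2\delta. \tag{S.2}
$$

For every $t\ge1$, this holds when $k=0$ and $j\notin\mathcal S_t$, and also when $k\in\mathcal S_t$ and $j\in\mathcal A_t$.

*Layers.* For $t\ge1$, (S.2) with $k=0$ and the bound $\|f_{jt}\|_2\le\|x_j\|_2\le B$ give

$$
|\widehat V_{jt}-V_{jt}|\le\delta+3B^2\delta(2B+3B^2\delta)\le16B^4\delta<M_{\max}/4.
$$

The same holds for $t=0$, because $Ex_j=0$ gives $|\widehat V_{j0}-V_{j0}|\le2(\delta+\delta^2)+B^2/(n-1)\le6B^2\delta$. By Lemma 1, $\widehat V_{jt}$ is at distance less than $M_{\max}/4$ from $\sigma_{(t)}^2$ for $j\in\mathcal A_t$, and it exceeds $\sigma_{(t)}^2+3M_{\max}/4$ for $j\notin\mathcal S_{t+1}$. Therefore Step 1, applied with $\widehat{\mathcal S}=\mathcal S_t$, selects exactly $\mathcal A_t$.

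*Edges.* Let $t\ge1$, $j\in\mathcal A_t$, $k\in\mathcal S_t$ and $v=v_n^{(t)}$. The right side of (S.2) is at most $\tfrac38\sqrt v$. By (4.2),

$$
\|\partial_k\widehat f_{jt}\|_n\le\tfrac38\sqrt v\ \ \text{if } k\notin\mathrm{pa}_j,
\qquad
\|\partial_k\widehat f_{jt}\|_n\ge(\sqrt2-\tfrac38)\sqrt v>\sqrt v\ \ \text{if } k\in\mathrm{pa}_j.
$$

Therefore Step 2, applied with $\widehat{\mathcal S}=\mathcal S_t$, draws exactly the edges into $\mathcal A_t$.

The algorithm starts at $\mathcal S_0$. By induction it visits $\mathcal S_1,\ldots,\mathcal S_T$ and returns $\mathcal G$. ∎

**Proof of Theorem 2.** Take $\delta^2=a_n\log n$. Then $\delta\to0$, and $\delta\ge a_n$ for $n\ge3$. Moreover, $v_n^{(t)}/\delta^2\ge(C_2/2)(\log n)^{\beta-1}\to\infty$ uniformly in $t$, and Assumption 4 gives (4.2). Theorem 1 therefore applies for all large $n$, and yields

$$
P(\widehat{\mathcal G}\ne\mathcal G)\le
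\min\left\{\frac{8B^8p^2a_n}{\log n},\ 4p^2\exp\Big(-\frac{\log n}{32B^8a_n}\Big)\right\}.
$$

The first term tends to zero when $p$ is fixed, and the second does so whenever $\log p=o(a_n^{-1}\log n)$. ∎

## References

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* **106**, 973–980.

Deng, Y., He, X. and Lv, S. (2025). Efficient learning of nonparametric directed acyclic graph with statistical guarantee. *Statistica Sinica* **35**, 479–504.

Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *Advances in Neural Information Processing Systems* **33**, 11599–11611.

He, X., Wang, J. and Lv, S. (2021). Efficient kernel-based variable selection with sparsistency. *Statistica Sinica* **31**, 2123–2151.

Park, G. (2020). Identifiability of additive noise models using conditional variances. *Journal of Machine Learning Research* **21**, 2896–2929.

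Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* **22**, 1679–1706.

Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *Journal of Machine Learning Research* **14**, 1665–1714.

Shin, D., Kang, B., Lee, I. and Park, G. (2026). Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation* **26**, 153–172.

Zhou, D.-X. (2008). Derivative reproducing properties for kernel methods in learning theory. *Journal of Computational and Applied Mathematics* **220**, 456–463.
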